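# Initializing Alternating Least Squares via Subspace Iteration: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider matrix completion by alternating least squares (ALS), started from $q$ steps of subspace iteration on a Gaussian vector. Cai and Li (2020) recommend $q=1$ as a cheap substitute for the spectral start. We determine how large $q$ must be for tall rank one matrices, of size $m\times n$ with $m\ge n^{1+\delta}$. With $d$ observed entries per row and coherence $\mu$, the threshold is $q_*=\log n/(2\log(d/\mu))$. Above it, ALS converges linearly to the true matrix. Just below it, ALS fails forever on matrices with Gaussian factors and polylogarithmic $d$. On an explicit matrix with all entries in $[1,1+\delta]$, ALS fails for every $q\le(1-\delta)q_*$, whenever $d$ is a sufficiently large power of $\log n$. The residual then stays bounded away from zero, and the iterates remain almost orthogonal to the truth. All results concern the unmodified iteration on one fixed sample.

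## 1 Introduction

*Matrix completion* (MC) asks for a low rank matrix $L_*\in\mathbb R^{m\times n}$, given its entries on a set $\Omega$. Writing $L_*=XY^{\rm T}$ turns it into the nonlinear system
$$x_i^{\rm T}y_j=(L_*)_{ij},\qquad (i,j)\in\Omega. \tag{1}$$
*Alternating least squares* (ALS) solves (1) for $X$ and for $Y$ in turn. It is widely used in recommender systems (Koren et al., 2009), where $m$ is often much larger than $n$. Cai and Li (2020) use it as the core of a method for robust MC.

Nuclear norm minimization recovers an incoherent matrix of fixed rank from polylogarithmically many random entries per row (Candès and Recht, 2009; Recht, 2011). See Yan et al. (2026) for the optimal order. For ALS, Jain et al. (2013) and Hardt (2014) prove convergence from a spectral start, with fresh samples at every step. Their analyses treat ALS as a perturbed subspace iteration.

This viewpoint suggests that the spectral start can be cut short, since ALS should finish the job. Accordingly, Cai and Li analyze a start by the singular value decomposition (SVD), but recommend a single step of subspace iteration in practice. Several results in rank one point the same way. Randomly started ALS succeeds in Gaussian matrix sensing (Lee and Stöger, 2023). Gradient descent from a small random start succeeds in symmetric MC (Kim and Chung, 2023). ALS completes a positive matrix from any positive start on a connected sample (Gamarnik and Misra, 2016; Liu and Olshevsky, 2020). In the other direction, specially chosen sets $\Omega$ can produce unattained infima (Gillis and Glineur, 2011) or spurious local minima (Yalcin et al., 2022). Gamarnik and Misra also observed divergence numerically on very sparse samples.

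**Contribution.** We show that, in general, ALS cannot take over any fixed fraction of the subspace iteration, even with uniform sampling, rank one, and no noise or outliers. Our results for tall matrices have three parts.

1. ALS succeeds after slightly more than $q_*$ steps of subspace iteration.
2. The threshold is attained by typical matrices: with Gaussian factors, ALS fails after slightly fewer than $q_*$ steps.
3. On an almost constant matrix, failure covers the whole range $0\le q\le(1-\delta)q_*$, including the start recommended by Cai and Li.

The third part is the main difficulty. Its proof rests on a nonlinear effect: columns of slightly different norms repel one another on a logarithmic scale.

Section 2 presents the algorithm and the mechanism, Section 3 states the results, and Section 4 concludes. The proofs are in the supplementary materials.

**Notation.** The projection $\Pi_\Omega$ sets the entries outside $\Omega$ to zero, and $N_i=\{j:(i,j)\in\Omega\}$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\mathbf 1$ is the vector of ones. We fix $\delta\in(0,1/4]$ and let $n\to\infty$. "W.h.p." means with probability $1-o(1)$. Positive constants $c,C$ may depend on $\delta$ and may change between occurrences. Error terms are uniform over rows and columns, and are entrywise when applied to vectors.

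## 2 Algorithm

### 2.1 Problem reformulation, difficulty and solution

Let $L_*=uv^{\rm T}$. One ALS step maps $y$ to $(x,y^+)$, where
$$x_i=u_i\frac{\sum_{k\in N_i}v_ky_k}{\sum_{k\in N_i}y_k^2},\qquad y_j^+=v_j\frac{\sum_{i:\,j\in N_i}u_ix_i}{\sum_{i:\,j\in N_i}x_i^2}, \tag{2}$$
with $0/0=0$. Suppose that entries are observed with probability $p=d/n$. The next three paragraphs are informal.

**Large coordinates of the wrong sign are trapped.** Take $u=v=\mathbf 1$. Suppose that all coordinates of $y$ except $y_j$ equal $1$, and that each row observing column $j$ observes $d$ other columns. Then $y_j^+=(y_j^2+d)/(y_j+d)$. If $y_j<-d$, this recursion tends to $-\infty$.

**Subspace iteration creates large coordinates.** The Gram matrix
$$W=\frac{\Pi_\Omega(L_*)^{\rm T}\Pi_\Omega(L_*)}{p\|u\|^2}$$
is close to $p\,vv^{\rm T}+\operatorname{diag}(v_j^2)$. This diagonal bias is well known (see Cai et al., 2021). The signal starts at size $n^{-1/2}$ and gains a factor $d$ per step. Meanwhile coordinate $j$ gains a factor $v_j^2$ and keeps its random sign.

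**ALS creates them too.** Under ALS, the growth of an isolated heavy coordinate stalls near $\sqrt d$ times the typical size, which is too small for the trap. However, when two heavy columns share a row, the heavier one grows and the lighter one shrinks. A sparse family of heavy columns therefore spreads over many scales. We show that it reaches the trap before the signal appears.

### 2.2 Algorithm details

**Algorithm 1 (ALS after $q$ steps of subspace iteration).**

1. Draw $g\sim N(0,I_n)$ independently of the data, and set $y(0)=W^qg$.
2. For $t=1,2,\dots$, compute $(x(t),y(t))$ from $y(t-1)$ by (2), and set $L_t=x(t)y(t)^{\rm T}$.

**Remark 1.** Rescaling $y$ does not change the subsequent matrices $L_t$, so the normalization of $W$ need not be known. For $q=1$, this is the algorithm of Cai and Li with the correct rank, no outliers, and their recommended start. Their QR and SVD steps only rescale the factors in rank one.

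## 3 Convergence

### 3.1 Full observation case

If $p=1$, then $x(1)$ is almost surely a nonzero multiple of $u$. Hence $L_1=L_*$ for every $q$. The threshold below is caused entirely by the missing entries.

### 3.2 Partial observation case

We use the following assumptions.

**(A1)** We have $n^{1+\delta}\le m\le n^{1/\delta}$. Entries are observed independently with probability $p$, and $d=pn=n^{o(1)}$.

**(A2)** The vectors $u,v$ have no zero entries, $\|u\|^2=(1+o(1))m$, $\|v\|^2=(1+o(1))n$, $\|u\|_\infty=n^{o(1)}$, and $\mu:=\|v\|_\infty^2=o(d)$.

**(A3)** W.h.p., $\sum_{k\in N_i}v_k^2=(1+o(1))d$ for all $i$.

By Bernstein's inequality, (A3) follows from the other two if $d/(\mu\log n)\to\infty$. Define
$$q_*=\frac{\log n}{2\log(d/\mu)}.$$

**Theorem 1.** *Assume (A1)–(A3), and let $q\ge\gamma q_*$ for a fixed $\gamma>1$. Then w.h.p. $L_t$ converges linearly to $L_*$.*

The next theorem shows that the constant is sharp for Gaussian factors.

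**Theorem 2.** *Assume (A1) with $d=(\log n)^a$ for a fixed $a>1$. Let $u,v$ have independent $N(0,1)$ entries, and let $q=\lceil\gamma q_*\rceil$ with $\gamma$ fixed.*

*(i) If $\gamma>1$, then w.h.p. $L_t$ converges linearly to $L_*$.*

*(ii) If $\max\{1-1/a,\,1-\delta/2\}<\gamma<1$, then w.h.p. there is a column in which at least half of the entries of $L_t$ have the wrong sign, for every $t\ge1$.*

To reach all smaller values of $q$, we use the following matrix.

**Example 1.** Let $\varepsilon>0$ and $u=\mathbf 1$. Let $H$ be a set of columns divided into $\lceil d\rceil$ groups, each of size $\lceil\varepsilon/(p\lceil d\rceil)\rceil$. Put
$$v_j=\sqrt{1+\delta+\delta k/\lceil d\rceil}\quad\text{on group }k=1,\dots,\lceil d\rceil,\qquad v_j=1\quad\text{outside }H.$$
All entries of $L_*$ lie in $[1,1+\delta]$. A row observes $p|H|=\varepsilon+o(1)$ columns of $H$ on average.

**Theorem 3.** *There are $\varepsilon,c,C>0$, depending only on $\delta$, such that the following holds for Example 1. Assume (A1), $d\ge(\log n)^C$ and $0\le q\le(1-\delta)q_*$. Assume also that*
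$$d\le\exp\big(c(\log n)^{1/5}\big)\qquad\text{or}\qquad q\ge C\log d.$$
*Then w.h.p., simultaneously for all $t\ge1$,*
$$\|\Pi_\Omega(L_t-L_*)\|_F\ge c\|\Pi_\Omega(L_*)\|_F,\qquad \frac{|v^{\rm T}y(t)|}{\|v\|\,\|y(t)\|}\le\frac C{\sqrt d}.$$
*Moreover, $\|L_t-L_*\|_F\ge c\sqrt d\,\|L_*\|_F$ for all $t\ge\log n$.*

**Remark 2.** For $(\log n)^C\le d\le\exp(c(\log n)^{1/5})$, Theorems 1 and 3 give a complete phase transition. On Example 1, the success probability passes from $o(1)$ to $1-o(1)$ at $q=(1+o(1))\log n/(2\log d)$. Thus no polylogarithmic oversampling makes the one-step start reliable for all incoherent matrices. The failure is algorithmic, since ALS recovers $L_*$ from the same sample when $q$ is larger.

**Remark 3.** The results are asymptotic, and the constants in Theorem 3 are poor. They do not conflict with the theorems of Cai and Li, which use the SVD start, or with their experiments.

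## 4 Conclusion

We have located the number of subspace iterations that ALS needs for tall rank one matrices. Below the threshold, ALS can be trapped by large coordinates of the wrong sign, and it can create those coordinates itself. The analysis does not cover square matrices, higher rank, or Gaussian factors with small $q$.

# Supplementary Materials

## 5 Preliminary lemmas

Assume (A1)–(A3). The algorithm commutes with sign changes of rows and columns, so we take $u,v>0$. For numbers $f_i$ attached to the rows, put
$$\langle f\rangle_j=\frac{\sum_{i:\,j\in N_i}u_i^2f_i}{\sum_{i:\,j\in N_i}u_i^2}.$$
With $\hat x_i=x_i/u_i$, the column update is $y_j^+=v_j\langle\hat x\rangle_j/\langle\hat x^2\rangle_j$. A *random pattern* $N$ contains each column independently with probability $p$.

**Lemma 1.** *For each pattern $N$, let $Y(N)$ be an $n\times n$ matrix supported on $N\times N$, with $\|Y(N)\|\le n^{o(1)}$. With probability at least $1-\exp(-n^{\delta/6})$,*
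$$\Big\|\sum_i\frac{u_i^2Y(N_i)}{p\|u\|^2}-\frac{\mathbb EY(N)}p\Big\|\le n^{-2\delta/5}.$$

*Proof.* The matrix Bernstein inequality (Tropp, 2015, Corollary 6.1.2) bounds the probability of a deviation $t$ by $2n\exp(-t^2/(2V+2Lt/3))$. Here $L$ bounds the norms of the centered summands, and $V$ bounds the norms of the two variance matrices of the sum.

Both $YY^{\rm T}$ and $Y^{\rm T}Y$ are at most $n^{o(1)}\operatorname{diag}(\mathbf 1_N)$, whose mean is $n^{o(1)}pI$. Thus $L,V\le n^{o(1)}/(mp)\le n^{-\delta+o(1)}$. ∎

Taking $Y$ diagonal controls column averages $\langle f\rangle_j$ for all $j$ at once. When needed, we discard patterns with $|N|>d\log^2n$, which have probability $n^{-\omega(1)}$.

Put $D=\operatorname{diag}(v_j^2)$ and
$$K=\sum_i\frac{u_i^2\mathbf 1_{N_i}\mathbf 1_{N_i}^{\rm T}}{p\|u\|^2},\qquad G=\frac{KD}d.$$
Then $W=D^{1/2}KD^{1/2}$. Lemma 1 gives, w.h.p.,
$$K=p\mathbf 1\mathbf 1^{\rm T}+I+E,\qquad\|E\|\le2n^{-2\delta/5}. \tag{3}$$

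**Lemma 2.** *Let $k_0=\lceil3/\delta\rceil$. W.h.p. $G\mathbf 1=\mathbf 1+o(1)$, and for every vector $e$, the vector $G^{k_0}e$ is constant up to $o(\|e\|_\infty)$.*

*Proof.* The matrix $G$ is nonnegative, and
$$(Ge)_j=K_{jj}\Big\langle\frac1d\sum_{k\in N_i}v_k^2e_k\Big\rangle_j. \tag{4}$$
The first claim follows from (A3) and (3).

Write $G=\mathbf 1\mathbf 1^{\rm T}D/n+D/d+Z$ with $Z=ED/d$. Then $\|Z\|\le n^{-\delta/3}$ and $\|Z\|_{\infty\to\infty}\le3$. Since $\mu=o(d)$, induction on $k\le k_0$ shows that $G^ke-Z^ke$ is constant up to $o(\|e\|_\infty)$. Finally, $\|Z^{k_0}e\|_\infty\le n^{-1}\sqrt n\,\|e\|_\infty$. ∎

The next lemma describes the start.

**Lemma 3.** *We may realize the start as $y(0)=\zeta\lambda^q\phi+y^\circ$, where $\zeta\sim N(0,1)$, $g^\circ\sim N(0,I_n)$ and $\Omega$ are independent, and $\lambda,\phi,y^\circ$ depend only on $(g^\circ,\Omega)$. W.h.p., for all $j$,*
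$$\lambda=(1+o(1))d,\qquad\phi_j=(1+o(1))\frac{v_j}{\sqrt n},\qquad|y_j^\circ-v_j^{2q}g_j^\circ|\le v_j(4\mu)^qn^{-\delta/4}.$$
*Moreover, w.h.p. $W$ is irreducible.*

*Proof.* Let $(\lambda,\phi)$ be a top eigenpair of $W$, with $\phi\ge0$ and $\|\phi\|=1$. By (3) and Weyl's inequality, $\lambda=(1+o(1))d$ and all other eigenvalues lie in $[0,2\mu]$. The vector $D^{-1/2}\phi$ is an eigenvector of $G$ with eigenvalue $1+o(1)$. Lemma 2 therefore gives the formula for $\phi$. Since $\lambda$ is simple and $\phi>0$, the matrix $W$ is irreducible.

Let $P=I-\phi\phi^{\rm T}$. Take $g=\zeta\phi+Pg^\circ$, which is standard Gaussian given $\Omega$, and $y^\circ=W^qPg^\circ$. Let $R_q$ be row $j$ of $W^qP$. Then
$$R_q=v_j^2R_{q-1}+(W-D)_{(j,:)}W^{q-1}P.$$
By (3), $\|(W-D)_{(j,:)}\|\le v_jn^{-\delta/3}$. Also $\|R_0-I_{(j,:)}\|=\phi_j\le v_jn^{-\delta/3}$. Hence
$$\|R_q-v_j^{2q}I_{(j,:)}\|\le(q+1)(2\mu)^qv_jn^{-\delta/3}.$$
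A Gaussian tail bound and a union bound over $j$ finish the proof. ∎

Call a set $H$ of columns *$\varepsilon'$-sparse* if $v_k\ge1$ on $H$ and
$$\max_i\sum_{k\in N_i\cap H}v_k^2=o(d),\qquad\max_{1\le j\le n}\Big\langle\sum_{k\in N_i\cap H,\ k\ne j}v_k^2\Big\rangle_j\le\varepsilon'.$$
Its columns are called *heavy*, and $B$ denotes its complement. Put
$$T_i^B=\sum_{k\in N_i\cap B}v_ky_k,\qquad S_i^B=\sum_{k\in N_i\cap B}y_k^2.$$

**Lemma 4.** *Let $\eta,\varepsilon'$ be small, let $H$ be $\varepsilon'$-sparse, and let $j\in H$ and $0\le\rho\le1/10$. Suppose that $T_i^B/(v_jy_j)=-\rho+O(\eta)$ and $S_i^B/y_j^2=O(\eta)$ for all $i$. Then*
$$y_j/y_j^+=1-\rho+O(\eta+\varepsilon').$$

*Proof.* Put $f_i=y_j\hat x_i/v_j$, so that $y_j^+/y_j=\langle f\rangle_j/\langle f^2\rangle_j$. If $j$ is the only heavy column in row $i$, then $f_i=1-\rho+O(\eta)$. In any other row containing $j$, the Cauchy–Schwarz inequality gives $|f_i|\le\|v_{N_i\cap H}\|/v_j+1$. Hence $f_i^2\le C\sum_{k\in N_i\cap H,\,k\ne j}v_k^2$ there. These rows have total weight at most $\varepsilon'$ and contribute $O(\varepsilon')$ to both averages. ∎

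The following lemma is the trap. It makes no assumption on the other heavy coordinates.

**Lemma 5.** *There is $\eta=\eta(\delta)>0$ such that the following holds on the events in (A3), (3) and Lemma 2. Let $H$ be $\eta^2$-sparse, and let $H_-\subset H$. Suppose that, at some time and for some $h\ne0$,*
$$\Big|\frac{y_j}{hv_j}-1\Big|\le\eta\quad(j\in B),\qquad\frac{v_jy_j}h\le-10d\quad(j\in H_-).$$
*Then the same holds at every later time $t$, with $2\eta$ in place of $\eta$ and numbers $h_t$ satisfying $h_{t+1}/h_t=1+O(\eta)$. In rows without heavy columns, $h_t\hat x_i(t)\in[1/2,2]$.*

*Proof.* Keep $h$ fixed for a block of $k_0$ steps. Write $y_j=hv_j(1+e_j)$ on $B$. On $H$, define auxiliary values $e_j$ that start at zero and evolve by $e_j^+=(Ge)_j$.

Suppose that $\|e\|_\infty\le2\eta$. In a row without heavy columns,
$$h\hat x_i=1-\frac1d\sum_{k\in N_i}v_k^2e_k+O(\eta^2).$$
In every row, $|h\hat x_i|\le|h|\,\|v_{N_i}\|/\sqrt{S_i^B}\le2$. Sparsity and (4) now give $e^+=Ge+O(\eta^2)$.

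For small $\eta$, the bound $\|e\|_\infty\le2\eta$ thus persists through the block. By Lemma 2, at its end $e$ is constant up to $O(k_0\eta^2)$. Absorbing this constant into $h$ restores the bound $\eta$, and we start a new block.

For $j\in H_-$, put $\rho=-dh/(v_jy_j)\in(0,1/10]$. Lemma 4 applies, because $S_i^B/y_j^2=O(\mu/d)$. Including any change of $h$, it gives $\rho^+=\rho(1-\rho+O(\eta))$. If $\rho\ge1/20$, then $0<\rho^+\le\rho$. Otherwise $0<\rho^+\le1/10$. ∎

## 6 Proofs of the main theorems

### 6.1 Proof of Theorem 1

Put $h=\zeta\lambda^q/\sqrt n$. By Lemma 3, w.h.p.
$$\frac{y_j(0)}{v_j}=(1+o(1))h+v_j^{2q-1}g_j^\circ+O\big((4\mu)^qn^{-\delta/4}\big). \tag{5}$$
The last two terms are $O((4\mu)^q\log n)$, while w.h.p. $|h|\ge(d/2)^q/(\sqrt n\log n)$. Since $d/\mu\to\infty$, we have $(d/8\mu)^q\ge n^{\gamma/2-o(1)}$. All coordinates of $y(0)$ therefore have the same sign, say positive.

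We finish with the averaging argument of Gamarnik and Misra (2016). By (2), $u_i/x_i$ is an average of the ratios $y_k/v_k$, $k\in N_i$, with weights $v_ky_k$. Likewise $y_j^+/v_j$ is an average of the ratios $u_i/x_i$, with weights $x_i^2$. All ratios thus stay in a fixed compact subset of $(0,\infty)$.

So the vector $(y_j/v_j)$ is multiplied at each step by a stochastic matrix whose entries on the support of $W$ are bounded below, uniformly in $t$. Since $W$ is irreducible with positive diagonal, the ratios converge linearly to a common value. Hence $L_t\to L_*$ linearly. ∎

### 6.2 Proof of Theorem 2

Gaussian, binomial and chi-square tail bounds give (A2), (A3) and $\log n\le\mu\le3\log n$ w.h.p. We apply the preceding results conditionally on $u,v$. Part (i) is then Theorem 1.

For (ii), note that $q=(\gamma+o(1))\log n/(2(a-1)\log\log n)$. Thus $C^q=n^{o(1)}$, and w.h.p.
$$|h|=n^{\varrho+o(1)},\qquad\varrho:=\frac{\gamma a}{2(a-1)}-\frac12>0,\qquad\frac{\mu^q}{|h|}=n^{(1-\gamma)/2+o(1)}.$$
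As $1-\gamma<\delta/2$, the last term of (5) is $o(h)$. Let $H=\{j:v_j^{2q}\ge n^{\varrho/2}\}$. Then $y_j(0)=(1+o(1))hv_j$ on $B$.

On $H$ we have $v_j^2\ge(\log n)^{c'}$ for some $c'=c'(a,\gamma)>0$. Let $X_i$ be the sum of the values $v_k^2\ge(\log n)^{c'}$ with $k\in N_i$. Averaging over both $v$ and $\Omega$,
$$\mathbb Ee^{X_i/4}\le\exp\big(Cd\,e^{-(\log n)^{c'}/4}\big)=1+o(1).$$
Hence w.h.p. $\max_iX_i=O(\log n)=o(d)$. Also $\mathbb EX_i=o(1)$, so Markov's inequality gives $p\sum_Hv_k^2=o(1)$ w.h.p. By Lemma 1, $H$ is $o(1)$-sparse. In addition, w.h.p. at least half of the rows contain no heavy column.

W.h.p. at least $n^{1/3}$ columns have $v_j^2\ge\log n$. One of them has $|g_j^\circ|\ge1$ and $g_j^\circ h<0$. This column lies in $H$, and (5) gives $v_jy_j(0)/h\le-n^{(1-\gamma)/2-o(1)}\le-10d$. By Lemma 5, $x_i(t)y_j(t)<0$ for all $t\ge1$ and all rows $i$ without heavy columns. ∎

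### 6.3 Proof of Theorem 3

We compare ALS with an orbit in which the random signs are averaged out. We show that this orbit develops huge coordinates of both signs, and that ALS follows it until the signal appears. One more step then leads into the trap.

**Conventions.** Put $A_j=v_j^2\in[1,2]$, $\beta=\log d$ and $t_1=\lceil\log n/\beta\rceil$. Both $q$ and $t_1$ are $o(\log n)$. The symbol $\Lambda$ denotes a quantity of the form $(\log n)^{O(1)}$. We choose the exponent in $d\ge(\log n)^C$ last, so $\Lambda$ is below any prescribed power of $d$. Until the final step, constants do not depend on the small number $\varepsilon$. For finite $s$, the norm $\|\cdot\|_s$ uses the uniform probability measure on its index set.

**Rounding.** Divide $y(0)$ by $\sqrt d$. Round $g_j^\circ$ to the midpoint $\bar g_j$ of its interval in the grid $n^{-\delta/10}\mathbb Z$, and put $z_j=A_j^q\bar g_j/\sqrt d$. Since $\lambda^q\le n^{(1-\delta)/2+o(1)}$, Lemma 3 gives
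$$\|y(0)-z\|_\infty\le n^{-\delta/10+o(1)}\qquad\text{whenever }|\zeta|\le\log n. \tag{6}$$
W.h.p., $\max_j|\bar g_j|\le\log n$, $p\sum_Bz_j=o(1)$ and $p\sum_Bz_j^2=1+O(1/d)$. Also w.h.p., at most a fraction $1/d$ of the heavy columns have $|\bar g_j|<1/d$.

A *cell* is a class of columns with the same pair $(v_j,z_j)$. There are at most $n^{\delta/10+o(1)}$ cells. Let $\mathcal A$ denote averaging within cells.

Call a pattern $N$ *good* if $|N|\le2d$ and $|\sum_{N\cap B}z_k^2-1|\le d^{-1/3}$. By Bernstein's inequality, a pattern is bad with probability $n^{-\omega(1)}$, even when conditioned to contain two given columns. So w.h.p. all rows are good.

From now on, $\mathbb E$ averages over $N$, with the integrand set to zero on bad patterns. The symbols $\mathbb E_j$ and $\mathbb E_{jk}$ condition on $j\in N$ and on $j,k\in N$. Our integrands are at most $n^{o(1)}$ on good patterns. Conditioning on a column is therefore the same as inserting an extra copy of it, up to an error $n^{-1+o(1)}$ that we absorb in other error terms.

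**The population map.** Use the coordinates and scales
$$\xi_j=y_j,\quad c_j=1\quad(j\in B),\qquad\xi_j=\operatorname{arsinh}y_j,\quad c_j=\sqrt{1+y_j^2}\quad(j\in H).$$
For a vector $e$, and $s=50/\delta$ or $s=\infty$, define
$$b(e)=p\sum_{j\in B}e_j,\qquad w_s(e)=\max\big\{\sqrt d\,\|e_B-\operatorname{mean}(e_B)\|_s,\ \|e_H\|_s\big\}.$$
The quantity $b$ measures the signal, and $w_s$ measures everything else. Their sum $|b|+w_s$ is equivalent to $\|\cdot\|_s$ up to a factor $n^{o(1)}$. Let
$$\mathcal R=\big\{\xi:\ |\xi_j-z_j|\le1/d\text{ on }B,\quad|b(\xi)|\le1/10,\quad|\xi_j|\le\log n\text{ on }H\big\}.$$
This set is convex and is preserved by $\mathcal A$.

For a pattern $N$, put $S=\sum_Ny_k^2$ and $x=\sum_Nv_ky_k/S$. Define
$$P_j=\mathbb E_j[c_jx],\qquad Q_j=\mathbb E_j[c_j^2x^2],\qquad y_j^+=c_jv_jP_j/Q_j.$$
For a normalizing factor $\vartheta=1-O(\varepsilon)$, let $F$ be the map $y\mapsto y^+/\vartheta$, written in the coordinates $\xi$. Let $\widehat F$ be the corresponding map for the actual step (2). Their Jacobians are $J$ and $\widehat J$.

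**Lemma 6.** *On $\mathcal R$, the coordinate $F_j$ is a function of $(\xi_j,P_j,Q_j)$ whose first two derivatives are bounded near these values. Also $|J_{jj}|\le C$ and $|J_{jk}|\le Cp$ for $j\ne k$. For all $e$ and both values of $s$,*
$$|b(Je)-d\,b(e)|\le\tfrac15d|b(e)|+\Lambda d\,w_s(e),\qquad w_s(Je)\le\Lambda\big(|b(e)|+w_s(e)\big). \tag{7}$$

*Proof.* On good patterns $S^B=\sum_{N\cap B}y_k^2=1+O(d^{-1/3})$. The sum $T^B=\sum_{N\cap B}y_k$ has mean $b+o(1)$, where $b=b(\xi)$, and variance $1+o(1)$. Both $T^B$ and $|N\cap H|$ have bounded moments of each fixed order. For $j\in N$,
$$S\ge c_j^2/2,\qquad c_j|x|\le C\big(|T^B|+|N\cap H|^{1/2}\big). \tag{8}$$
Thus $|P_j|,Q_j\le C$.

With probability $1-O(\varepsilon)$, there is no heavy column in $N\setminus\{j\}$. On this event, $x^2\ge(T^B)^2/4$ if $j\in B$, and $c_j^2x^2\ge(v_jy_j+T^B)^2/(4c_j^2)$ if $j\in H$. Hence $Q_j\ge c$. For large $|y_j|$, we also get $P_j=v_j\operatorname{sign}(y_j)+O(1/|y_j|+\sqrt\varepsilon)$. So the scale $c_j^+$ of the new coordinate is comparable to $c_j$. The chain rule gives the first claim.

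Differentiating, for $j\ne k$,
$$J_{jk}=\frac{p\,c_j^2c_k}{\vartheta c_j^+Q_j}\,\mathbb E_{jk}\frac{(v_j-2y_j^+x)(v_k-2y_kx)}S. \tag{9}$$
For $j=k$ the factor $p$ is absent. The entry bounds follow from (8).

Regard $J_{jk}/p$ as a function of the inserted value $y_j$ if $j\in B$, and of the inserted value $y_k$ if $k\in B$. By (8), its first and mixed second derivatives in these variables are bounded near zero. The values themselves are $O(\Lambda/\sqrt d)$. Let $\alpha_k$, $\alpha_j'$ and $\alpha$ be the bounded numbers obtained by setting $y_j$, $y_k$, or both to zero, respectively. Then
$$\frac{J_{jk}}p=\begin{cases}\alpha_k+O(\Lambda/\sqrt d),&j\in B,\ k\in H,\\ \alpha_j'+O(\Lambda/\sqrt d),&j\in H,\ k\in B,\\ \alpha_k+\alpha_j'-\alpha+O(\Lambda/d),&j,k\in B.\end{cases}$$
For indices in $B$, both $\alpha_k$ and $\alpha_j'$ are $\alpha+O(\Lambda/\sqrt d)$. Evaluating (9) on patterns without heavy columns gives
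$$\alpha=\frac{1-b^2}{(1+b^2)^2}+O(\sqrt\varepsilon)\in[0.9,1.1].$$

Write $w=w_s(e)$, and note that $\|e_B\|_1\le2|b(e)|/d+w/\sqrt d$. For $j\in H$, the expansions give $(Je)_j=O(|e_j|+\Lambda|b(e)|+\Lambda w)$. For $j\in B$, they give
$$(Je)_j=p\sum_k\alpha_ke_k+O(|e_j|)+O\big(\Lambda(|b(e)|+w)/\sqrt d\big).$$
The first term does not depend on $j$, and equals $(\alpha+o(1))b(e)+O(\Lambda w)$. Summing over $B$ gives the first inequality in (7). Subtracting the mean gives the second. ∎

**Lemma 7.** *Let $s=50/\delta$. W.h.p. the following hold for all $\xi\in\mathcal R$ with $\|\xi-\mathcal A\xi\|_\infty\le n^{-\delta/15}$:*
$$\|(\widehat F-F)(\mathcal A\xi)\|_\infty\le n^{-\delta/3},\qquad\|\widehat J(\xi)\|_{\infty\to\infty}\le n^{o(1)},\qquad\|\widehat J(\xi)-J(\mathcal A\xi)\|_{s\to s}\le n^{-c}.$$

*Proof.* Condition on $g^\circ$. When all rows are good, $\widehat F$ is obtained from $F$ by replacing $\mathbb E_j$ with $(mp)^{-1}\sum_{i:\,j\in N_i}$ in $P_j$ and $Q_j$. Call the resulting vectors $\widehat P,\widehat Q$.

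A derivative of $x$ of order $l$ in the variables $y$ is $O(\sqrt d\,S^{-(l+1)/2})$, and $c_k\le\sqrt{2S}$ for $k\in N$. So $c_jx$, $c_j^2x^2$ and their first two derivatives in $\xi$ are at most $n^{o(1)}$. They depend only on $\xi_N$.

Apply Lemma 1 to the values, as diagonal matrices, and to the Jacobians. Take a union bound over a $1/n$-net of $\mathcal A\mathcal R$ in the maximum norm, which has at most $\exp(n^{\delta/10+o(1)})$ points. On this net, $(\widehat P,\widehat Q)$ and $(P,Q)$ differ entrywise by at most $n^{-2\delta/5}$. Their Jacobians obey the same bound in spectral norm.

By (3), every column lies in at most $2mp$ rows, and every row has at most $2d$ entries. Thus the sample Jacobians are bounded by $n^{o(1)}$ in the operator norms $1\to1$ and $\infty\to\infty$. In those norms they are also $n^{o(1)}$-Lipschitz with respect to $\|\xi\|_\infty$. The same holds for the population Jacobians.

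This extends the estimates from the net to $\mathcal A\mathcal R$. Riesz–Thorin interpolation between $2$ and $\infty$ gives an error $n^{-c}$ in the norm $s\to s$. The Lipschitz bounds let us pass from $\mathcal A\xi$ to $\xi$. The first claim of Lemma 6 transfers these estimates to $\widehat F$. ∎

**The sign-averaged orbit.** Start from $r_j(0)=|z_j|$. With $S=\sum_Nr_k^2$, $\pi_k=r_k^2/S$ and $\bar A=\sum_N\pi_kA_k$, define
$$\vartheta_t=\frac{\mathbb E[1/S]}{\mathbb E[\bar A/S]},\qquad r_j(t+1)=\frac{r_j(t)}{\vartheta_t}\,\frac{A_j\mathbb E_j[1/S]}{\mathbb E_j[\bar A/S]}. \tag{10}$$
Put $\bar y_j(t)=\operatorname{sign}(z_j)r_j(t)$, with coordinates $\bar\xi(t)$. Write $F_t,\widehat F_t$ for the maps with $\vartheta=\vartheta_t$. The signs of the $z_j$ are independent, uniform, and independent of the whole sequence $r(t)$.

**Lemma 8.** *W.h.p., for all $t\le t_1$:*

*(a) $\vartheta_t\in[1-O(\varepsilon),1]$, $|\bar y_j(t)-z_j|\le\Lambda d^{-3/2}$ on $B$, and $|\bar\xi_j(t)|=o(\log n)$ on $H$.*

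*(b) $\|F_t(\bar\xi(t))-\bar\xi(t+1)\|_\infty\le n^{-1/3}$.*

*(c) If $t\ge C\beta^4/\varepsilon$ or $q\ge C\beta$, then at least $c|H|$ heavy columns have $\bar y_j(t)\ge d^5/2$, and at least $c|H|$ have $\bar y_j(t)\le-d^5/2$.*

*Proof.* (a) We have $1\le\bar A\le2$, with $\bar A=1$ on patterns without heavy columns. This gives the bound on $\vartheta_t$, and $r_j(t+1)/r_j(t)\in[1/2,4]$. For $j\in B$, inserting column $j$ changes the expectations in (10) by $O(\Lambda/d)$. The ratio is then $1+O(\Lambda/d)$, and (a) follows by induction.

(b) Fix the magnitudes and the sign of $z_j$. Averaged over the other signs, $P_j$ and $Q_j$ equal $c_jv_j\bar y_j\mathbb E_j[1/S]$ and $c_j^2\mathbb E_j[\bar A/S]$. These values produce exactly (10). Flipping one other sign changes $P_j,Q_j$ by at most $pn^{o(1)}$. The bounded differences inequality gives deviations at most $n^{-1/2+o(1)}$, for all $j$ and $t$. Apply Lemma 6.

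(c) We proceed in four steps. Here $j,k$ range over $H$, and $\operatorname{avg}$ is the uniform average.

*Step 1: small coordinates grow.* Since $\vartheta_t\le1$,
$$\frac{r_j^+}{r_j}\ge\frac1{1-\Delta_j}\ge e^{\Delta_j},\qquad\Delta_j=\frac{\mathbb E_j[\pi_j(A_j-\bar A)]}{A_j\mathbb E_j\pi_j}.$$
Moreover,
$$A_j-\bar A=(A_j-1)\frac{S^B}S+\sum_{k\in N\cap H}\pi_k(A_j-A_k). \tag{11}$$
If $r_j\le1$, the first term contributes at least a positive constant to $\Delta_j$, and the second contributes $O(\varepsilon)$. So $r_j$ grows geometrically until it exceeds $1$, and never falls below $1/2$ afterwards. Once $t+q\ge C\beta$, all but a fraction $1/d$ of the heavy columns have $r_j\ge1/2$. We work at such times.

*Step 2: the pair interaction.* Put
$$\theta_j=\tfrac12\log(1+r_j^2),\qquad\omega_j=\mathbb E_j\frac{1+r_j^2}S,\qquad\kappa_{jk}=\mathbb E_{jk}[\pi_j\pi_k],\qquad f_j=p\sum_k\kappa_{jk}(A_j-A_k).$$
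The variable $\theta_j$ is increasing and convex in $\log r_j$. Dropping the nonnegative first term of (11), we get
$$\theta_j^+\ge\theta_j+\frac{f_j}{A_j\omega_j}. \tag{12}$$
The kernel $\kappa$ is symmetric, and $0\le\kappa_{jk}\le Ce^{-2|\theta_j-\theta_k|}$. If $r_j,r_k\ge1/2$ and $|\theta_j-\theta_k|\le1$, then $\kappa_{jk}\ge c$.

Let $S^H=\sum_{N\cap H}r_k^2$ and $\omega(\theta)=\mathbb E[e^{2\theta}/(e^{2\theta}+S^H)]$. Then $\omega_j=\omega(\theta_j)+O(d^{-1/3})=1+O(\varepsilon)$. For $\theta\ge0$,
$$0\le\omega'(\theta)\le2p\sum_k\frac{e^{2\theta}r_k^2}{(e^{2\theta}+r_k^2)^2}\le2p\sum_ke^{-2|\theta-\theta_k|}.$$
For integers $l\ge0$, let $m_l$ be the fraction of heavy columns with $\theta_j\in[l,l+1)$. Put $M_l=\sum_{l'}m_{l'}e^{-|l-l'|/2}$. If $\theta_j\in[l,l+1)$ and $U=|\theta_j-\theta_k|$, integration gives
$$|\omega_j-\omega_k|\le C\varepsilon Ue^{U/2}M_l+O(d^{-1/3}). \tag{13}$$

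*Step 3: a potential.* Let $a_0>0$ be a small constant to be chosen, and put
$$R=\frac{80\beta}{a_0},\qquad\chi(\theta)=R(1-e^{-\theta/R}),\qquad\Phi=\operatorname{avg}_jA_j^2\chi(\theta_j),\qquad\Gamma_j=\frac{e^{-\theta_j/R}}{\omega_j}.$$
By (12) and Taylor's formula, $\Phi^+-\Phi\ge\operatorname{avg}_j\Gamma_j(A_jf_j-Cf_j^2)$. Symmetrize the linear term in $j,k$, and use
$$(A_j-A_k)(A_j\Gamma_j-A_k\Gamma_k)\ge\Gamma_j\big[\tfrac12(A_j-A_k)^2-2(1-\Gamma_k/\Gamma_j)^2\big].$$
Since $f_j^2\le C\varepsilon^2\operatorname{avg}_k\kappa_{jk}(A_j-A_k)^2$, for small $\varepsilon$ we obtain
$$\Phi^+-\Phi\ge\frac{p|H|}8\operatorname{avg}_{j,k}\kappa_{jk}\Gamma_j\big[(A_j-A_k)^2-8(1-\Gamma_k/\Gamma_j)^2\big]. \tag{14}$$

Put $I_4=\sum_le^{-l/R}m_l^4$. The values $A_j$ are equally spaced with equal multiplicities. So in any subset of $H$ of relative size $m'\ge10/d$, each $A_j$ is at distance at least $\delta m'/10$ from half of the values in the subset. Apply this to the columns with $r_j\ge1/2$ in each interval $[l,l+1)$. The positive part of the average in (14) is then at least $cI_4-O(1/d)$.

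For the negative part, $|1-\Gamma_k/\Gamma_j|\le Ce^{U/R}(U/R+|\omega_j-\omega_k|)$. Together with (13), this gives
$$\kappa_{jk}(1-\Gamma_k/\Gamma_j)^2\le Ce^{-U/2}(R^{-2}+\varepsilon^2M_l^2).$$
Jensen's inequality gives $\sum_le^{-l/R}M_l^4\le CI_4$. Using $m_l\le M_l$ and the Cauchy–Schwarz inequality, the negative part is at most
$$C\sum_le^{-l/R}M_l^2(R^{-2}+\varepsilon^2M_l^2)\le C\big(\sqrt{I_4/R^3}+\varepsilon^2I_4\big).$$
For small $\varepsilon$, we conclude that
$$\Phi^+-\Phi\ge\varepsilon(cI_4-CR^{-3}), \tag{15}$$
with constants independent of $a_0$.

*Step 4: spreading.* Suppose that $\Phi\le a_0R$. Then half of the heavy columns have $\theta_j\le4a_0R$, and Hölder's inequality gives $I_4\ge c(a_0R)^{-3}$. Choose $a_0$ so small that (15) now gives $\Phi^+-\Phi\ge\varepsilon R^{-3}$.

A single step changes $\Phi$ by $O(1)$. Hence $\Phi\ge a_0R/2$ at all times $t\ge C\beta^4/\varepsilon$. If $q\ge C\beta$, then almost all $\theta_j(0)$ exceed $R$, so this bound holds from time zero.

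Let $f$ be the fraction of heavy columns with $\theta_j\ge5\beta$. Then $\Phi\le20\beta+4Rf$, so $f\ge a_0/16$. These columns have $r_j\ge d^5/2$, and their signs are independent of their selection. Hoeffding's inequality and a union bound over $t$ finish the proof. ∎

**The appearance of the signal.** Normalize ALS by $\xi(t+1)=\widehat F_t(\xi(t))$, and put
$$b_t=b(\xi(t)-\bar\xi(t)),\qquad w_t=w_\infty(\xi(t)-\bar\xi(t)).$$
Let $\tau$ be the first $t\le t_1$ with $|b_t|>1/20$, and let $\tau=\infty$ if there is none. The next proof uses the standard invariant cone argument from hyperbolic dynamics.

**Lemma 9.** *W.h.p. $c\log n/\beta\le\tau\le t_1$. For $t<\tau$, we have $\xi(t)\in\mathcal R$ and $w_t\le\Lambda/d$. At time $\tau$,*
$$1/20<|b_\tau|\le d,\qquad y_j(\tau)=z_j+(1+o(1))\,b_\tau/d\quad(j\in B).$$

*Proof.* Fix $(g^\circ,\Omega)$ satisfying the preceding lemmas, and let $|\zeta|\le\log n$. Fix $\Lambda\ge1$ as in (7). Put $s=50/\delta$, $\nu=n^{-\delta/25}$ and $\nu_t=(12\Lambda^2)^t\nu$. The lower bound on $d$ ensures that $\nu_{t_1}\le n^{-\delta/40}$. We claim that, for $t\le\min\{\tau,t_1\}$,
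$$\|\xi(t)-\mathcal A\xi(t)\|_s\le C^tn^{-\delta/10+o(1)},\qquad w_t\le\max\{4\Lambda|b_t|/d,\ \nu_t\}. \tag{16}$$

At time zero this follows from (6). Suppose it holds at a time $t<\min\{\tau,t_1\}$. The second bound and Lemma 8(a) put $\xi=\xi(t)$ in $\mathcal R$. Put $e=\xi-\mathcal A\xi$. The first bound gives $\|e\|_\infty\le n^{1/s}\|e\|_s\le n^{-\delta/15}$. By Lemma 7,
$$\big\|\widehat F_t(\xi)-F_t(\mathcal A\xi)-J(\mathcal A\xi)e\big\|_s\le n^{-\delta/3}+n^{-c}\|e\|_s.$$
The population map commutes with permutations within cells. Thus $F_t(\mathcal A\xi)$ is constant on cells, and the off-diagonal entries of $J(\mathcal A\xi)$ depend only on the two cells involved. Since $e$ sums to zero on each cell, $|(J(\mathcal A\xi)e)_j|\le C|e_j|$. This proves the first bound in (16) at time $t+1$.

Lemmas 6 and 7 also give $\|\widehat F_t(\xi)-F_t(\xi)\|_\infty\le n^{-\delta/20}$. Integrate (7) along the segment from $\bar\xi(t)$ to $\xi(t)$, and use Lemma 8(b). This yields
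$$|b_{t+1}-db_t|\le\tfrac15d|b_t|+\Lambda dw_t+\nu,\qquad w_{t+1}\le\Lambda(|b_t|+w_t)+\nu. \tag{17}$$
There are two cases.

- If $|b_t|\ge10\Lambda\nu_t$, then $w_t\le|b_t|/(10\Lambda)$. So $|b_{t+1}|\ge d|b_t|/2$ and $w_{t+1}\le2\Lambda|b_t|\le4\Lambda|b_{t+1}|/d$.
- Otherwise $w_t\le\nu_t$, and so $w_{t+1}\le\nu_{t+1}$.

This proves (16). From (17) we also get $|b_t|+w_t\le(2d^2)^t\nu$, which gives the lower bound on $\tau$. If $\tau\le t_1$, the assertions at time $\tau$ follow from (16), (17) and Lemma 8(a).

It remains to exclude $\tau=\infty$. Suppose that two values $\zeta,\zeta'\in[-\log n,\log n]$ both give $\tau=\infty$. Let $e(t)$ be the difference of the two orbits in the coordinates $\xi$. The formula for $\phi$ in Lemma 3 shows that
$$|b(e(0))|\ge|\zeta-\zeta'|/\sqrt n,\qquad w_s(e(0))\le|b(e(0))|/\sqrt d.$$
Lemma 7 applies on each segment between the two orbits. So their difference obeys (7), with additional errors $o(|b|+w_s)$. As in the first case above, the cone $w_s\le|b|/(10\Lambda)$ is preserved, and $|b|$ grows by at least $d/2$ per step.

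But $|b(e(t_1))|\le1/10$, while $(d/2)^{t_1}\ge n^{1-o(1)}$. Hence $|\zeta-\zeta'|\le n^{-1/3}$. The exceptional values lie in an interval of this length. Since $\zeta$ is Gaussian and independent of $(g^\circ,\Omega)$, they have probability $o(1)$. ∎

**Proof of Theorem 3.** Put $T_i^0=\sum_{N_i\cap B}z_k$. Bernstein's inequality and Lemma 1 give the following w.h.p. The set $H$ is $4\varepsilon$-sparse, and at least half of the rows avoid it. For all $i,j$,
$$|N_i\cap B|=(1+o(1))d,\qquad|T_i^0|\le\Lambda,$$
$$\langle T^0\rangle_j=o(1),\qquad\langle(T^0)^2\rangle_j=1+o(1),\qquad\langle(T^0)^4\rangle_j=O(1).$$

*Entering the trap.* Write $b=b_\tau$ and $\sigma=1+b^2/d$, so that $\sigma\le Cb^2$. By Lemma 9, at time $\tau$,
$$T_i^B=T_i^0+(1+o(1))b,\qquad S_i^B=(1+o(1))\sigma.$$
In rows without heavy columns, $\sigma x_i/b=1+T_i^0/b+o(1+|T_i^0|)$. In the other rows, $|\sigma x_i/b|\le C(|T_i^0|+|N_i\cap H|^{1/2})$. Hence for $j\in B$,
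$$\langle\sigma x/b\rangle_j=1+O(\sqrt\varepsilon),\qquad\langle(\sigma x/b)^2\rangle_j=1+b^{-2}+O(\sqrt\varepsilon).$$
We stop normalizing at time $\tau$, and obtain
$$y_j(\tau+1)=(1+O(\sqrt\varepsilon))h\quad(j\in B),\qquad h=\frac{\sigma b}{1+b^2},\qquad|h|\le21.$$

Now fix $\varepsilon$ small enough for the preceding lemmas, and so that this relative error is at most $\eta$ and $4\varepsilon\le\eta^2$. Choose $c$ in the theorem so small that $\beta\le c(\log n)^{1/5}$ implies $\tau-1\ge C\beta^4/\varepsilon$. Under either hypothesis of the theorem, Lemma 8(c) then applies at time $\tau-1$.

Since $w_{\tau-1}=o(1)$, at least $c|H|$ heavy coordinates of each sign have $|y_j(\tau-1)|\ge d^5/4$. At times $\tau-1$ and $\tau$, all coordinates in $B$ have absolute value at most $2$. By Lemma 4 with $\rho=0$, those heavy coordinates keep their signs and remain above $d^4$ in absolute value for two more steps.

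Let $H_-$ consist of those whose sign is opposite to that of $h$. Lemma 5 applies from time $\tau+1$ on, with $|H_-|\ge cn/d$. In particular,
$$\|y(t)\|^2\ge cnd\,h_t^2\qquad(t>\tau). \tag{18}$$

*The angle.* At every time,
$$|v^{\rm T}y|\le\Big|\sum_By_j\Big|+C\sqrt{n/d}\,\|y\|.$$
For $t<\tau$, the first term is at most $n/d$, and $\|y\|^2\ge n/(2d)$. For $t=\tau$, it is at most $2n$, and $\|y\|^2\ge cnd^7$. For $t>\tau$, it is at most $2n|h_t|$, and (18) applies. In each case the cosine is at most $C/\sqrt d$.

*The residual.* Each column of $H_-$ is the only heavy column in at least $mp/2$ rows. Thus at least $cm$ rows meet $H_-$. For $t\ge\tau+2$, the Cauchy–Schwarz inequality gives $|x_i(t)|\le C/(\sqrt d\,|h_t|)$ in these rows. Their fitted entries in $B$ are therefore $o(1)$, while the true entries equal $1$.

The squared residual is thus at least $cmd$, whereas $\|\Pi_\Omega(L_*)\|_F^2\le Cmd$. ALS never increases the residual, so the bound also holds at all earlier times.

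*The error.* For $t\ge\tau+2$, at least half of the rows have $|x_i(t)|\ge1/(2|h_t|)$. By (18), $\|L_t\|_F^2\ge cmnd$. Since $\|L_*\|_F^2\le2mn$ and $\tau+2\le\log n$, the last claim follows. ∎
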